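# A Minimax Limit for Subpopulation Selection in Causal Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment effect cannot be generalized reliably from an observational source, a standard remedy is to settle for part of the target population. We determine how much this remedy can achieve when outcomes are bounded, the covariates define $k$ strata, and no model links the strata. Under strict overlap and with samples of comparable size, estimating the average effect to a fixed small error on some data-chosen share $q$ of the target sample takes order
$$k^{2/3}+k\min(\sqrt q,\,1/\log k)$$
observations. The lower bound allows the selection to use the outcomes, and it is attained by selections that do not. For $q\le 1/2$ we also find the dependence on the error, up to constants. Without uniform overlap, we show that a finite-sample correction of the generalizability score governs the accuracy attainable by weighted subpopulations in a neighborhood of any stratified design. Finally, consider $d$ continuous covariates, strict overlap, outcome regressions that are Hölder with exponent $\beta\le1$, and no smoothness of the design. The smallest error over all subsets is then of order $n^{-1/2}+n^{-3\beta/(2\beta+2d)}$.

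*Key words:* Average treatment effect; Generalizability; Matching; Minimax lower bound; Trimming.

## 1. Introduction

Carrying a causal effect from an observational study to a new population requires comparisons among three groups: treated source units, control source units and target units. Some target units have no good counterparts in the first two groups. Investigators often set these units aside and report an effect for the rest.

Chen, Chen and Yu (2021) gave this practice a formal basis, extending the single-population analysis of Crump et al. (2009). They derived a semiparametric variance bound for each fixed subset of the target population. They then showed that the best subset of any given size is a sublevel set of a *generalizability score*, which depends on the participation probability and the propensity score. Their analysis lets the sample size grow while the distribution stays fixed. It does not cover strata that remain sparsely sampled, or subsets that depend on which matches happen to occur.

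Selection based on realized matches is common in applications (Iacus et al., 2012; Rosenbaum, 2012). King et al. (2017) computed the trade-off between balance and the number of retained units. Kallus and Santacatterina (2019) optimized jointly over a weighted estimand and a linear estimator. These methods optimize within a class of procedures, and they do not bound what an arbitrary procedure can do.

The closest lower bounds concern an estimand that is fixed in advance. See Armstrong and Kolesár (2021) for smoothness classes conditional on the design, and Zeng et al. (2023) for generalization to a whole target population. For a single population with $k$ strata, Zeng et al. (2024) showed that the average treatment effect (ATE) requires order $k/\log k$ observations, and Tan and Syrgkanis (2026) reported a matching estimator. Zeng et al. (2024) also showed that order $\sqrt k$ observations suffice when the effect is homogeneous.

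This paper lets the analyst choose the estimand after seeing all the data. Under strict overlap and at a fixed small error, we find three regimes.

- Below order $k^{2/3}$ observations, no subpopulation of the target can be handled. Even the sign of an effect that is constant on the target population cannot be determined.
- Between orders $k^{2/3}$ and $k/\log k$, the largest attainable share of the target sample is of order $(n/k)^2$. Exact matching of all three groups achieves it.
- Within a constant factor of $n=k/\log k$, the attainable share jumps from order $(\log k)^{-2}$ to the whole target sample.

We also give a bound for each individual design, which yields a corrected generalizability score, and an extension to continuous covariates. To our knowledge, neither the first two regimes nor the corrected score has appeared before.

Several of our tools are borrowed. Priors that correlate the design with the outcome regression go back to Robins et al. (2009). Moment matching and polynomial estimators follow Jiao et al. (2015) and Wu and Yang (2019), and Zeng et al. (2024) applied moment matching to the ATE. Three-way coincidences also produce the exponent $2/3$ in distribution testing (Batu and Canonne, 2017). The new difficulty is that a single pair of priors must separate every estimand the analyst might select.

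Section 2 describes the setting. Section 3 states the results, Section 4 works through two examples, and Section 5 discusses limitations. All proofs are in Section 6.

## 2. Preliminaries

### 2.1 Notations and assumptions

We observe $n$ independent and identically distributed units. Each has a covariate $X\in\mathcal X$ and a population indicator $S$, with $S=1$ for the source and $S=0$ for the target. Source units also have a treatment $A\in\{0,1\}$ and an outcome $Y=Y(A)$. The potential outcomes lie in $[0,1]$. Let $n_{\mathcal S}$ and $n_{\mathcal T}$ be the two sample sizes, and write
$$\rho(x)=\mathbb P(S=1\mid X=x),\qquad \pi(x)=\mathbb P(A=1\mid X=x,S=1),$$
$$\mu_a(x)=\mathbb E\{Y(a)\mid X=x,S=1\},\qquad \theta(x)=\mu_1(x)-\mu_0(x).$$

**Assumption 1 (Identification).** Given $X$ and $S=1$, the treatment is independent of $(Y(0),Y(1))$. Also $\mathbb E\{Y(1)-Y(0)\mid X,S=0\}=\theta(X)$.

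**Assumption 2 (Strict overlap).** For a fixed $\epsilon\in(0,1/10]$, we have $\epsilon\le\pi(X)\le1-\epsilon$, $\rho(X)\ge\epsilon$ and $\mathbb P(S=0)\ge\epsilon$.

Assumption 1 holds throughout, and Assumption 2 only where stated. Until Section 3.3, $\mathcal X=\{1,\dots,k\}$. We write $\mathcal P(k,\epsilon)$ for the class of laws on $k$ strata that satisfy both assumptions.

A *procedure* returns a number $\hat\theta$ and nonnegative weights $w_i$ on the target units that sum to one. Both may be arbitrary randomized functions of the data. Its estimand is
$$\tilde\theta_w=\sum_{i:S_i=0}w_i\,\theta(X_i).$$
Equal weights on the target units with $X_i\in B$ give the sample estimand $\tilde\theta_{B,\mathcal T}$ in Theorem 1 of Chen et al. (2021). A procedure is *outcome-blind* if its weights do not depend on the outcomes.

We use two notions of success on a class of laws. In both, returning no answer counts as failure.

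- A procedure *attains accuracy $\delta$* if $|\hat\theta-\tilde\theta_w|\le\delta$ with probability at least $0.95$ under every law in the class.
- It *attains $(q,\delta)$* if, with the same probability, this error bound holds and the weights are uniform on a nonempty set of at least $qn_{\mathcal T}$ target units.

### 2.2 Impact of sparse strata

Define the expected counts
$$t_x=n\,\mathbb P(X=x,S=0),\qquad s_{ax}=n\,\mathbb P(X=x,S=1,A=a),\qquad s_x=s_{1x}+s_{0x}.$$
Let $T_x$ and $N_{ax}$ be the corresponding observed counts, and let $\bar Y_{ax}$ be the mean outcome in arm $a$ of stratum $x$. With the outcome variances set to one, the score and variance bound of Chen et al. (2021) are
$$\kappa(x)=\frac{1-\rho(x)}{\rho(x)\pi(x)\{1-\pi(x)\}}=\frac{t_xs_x}{s_{1x}s_{0x}},\qquad V(B)=\frac{\mathbb E\{\kappa(X)\mid X\in B,S=0\}}{\mathbb P(X\in B,S=0)}.$$
The score depends only on ratios of counts. It does not change if a stratum is split into many strata with the same composition, although the splitting destroys most matches.

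Call a stratum *complete* if it contains a target unit, a treated unit and a control. *Three-way matching* retains the $M$ target units in complete strata and reports
$$\hat\theta=\frac1M\sum_{x\text{ complete}}T_x(\bar Y_{1x}-\bar Y_{0x}).\tag{2.1}$$
With equal expected counts and $n\le k$, the mean of $M$ is of order $n^3/k^2$.

It is not evident that (2.1) is the best one can do. The outcome regressions are fixed before the sample is drawn, so strata without target units carry information about strata that have them. Incomplete strata can also be informative in aggregate. The results below determine when these possibilities help.

## 3. Methodology

### 3.1 Finite-sample bound and a corrected score

Fix a reference distribution of $(X,S,A)$ with all $s_{ax}>0$. Let $\mathcal N$ be the class of laws whose $3k$ expected counts are each between one half and twice the reference values, with arbitrary outcome distributions. Using the reference values, define the *corrected score*
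$$\kappa_n(x)=\frac{(1+t_x)(1+s_x)}{s_{1x}s_{0x}}.$$
When $t_x>0$,
$$\kappa_n(x)=\kappa(x)\Big(1+\frac1{t_x}\Big)\Big(1+\frac1{s_x}\Big).\tag{3.1}$$
For $B\subset\mathcal X$, put
$$H_B(\delta)=\sum_{x\in B}t_x\min\Big\{1,\frac{\delta^2}{\kappa_n(x)}\Big\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for every $n$, $k$, reference distribution, $B\subset\mathcal X$ and $\delta\in(0,1]$.*

*(a) If $H_B(\delta)\ge C$, an outcome-blind procedure with weights supported in $B$ attains accuracy $\delta$ on $\mathcal N$.*

*(b) If $H_B(\delta)\le c$, no procedure with weights supported in $B$ attains accuracy $\delta/400$ on $\mathcal N$, even for binary outcomes.*

The constants do not depend on the degree of overlap. The procedure in (a) gives each complete stratum in $B$ a total weight proportional to $N_{1x}N_{0x}/(N_{1x}+N_{0x})$, the weight used by Cochran (1954). It requires no knowledge of the reference distribution.

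For a fixed distribution, $\kappa_n\to\kappa$ as $n\to\infty$. The solution of $H_B(\delta)=1$ then satisfies
$$n\delta^2\to 1/\mathbb E\{(1-S)\mathbf 1_B(X)/\kappa(X)\}.$$
This limit is the variance associated with overlap weights (Li et al., 2018), and it is at most $V(B)$ by the Cauchy–Schwarz inequality. The two extra factors in (3.1) account for the need to find a target unit in the stratum and to find a treated–control pair there.

### 3.2 Size of the generalization subset

We now require an unweighted subset of prescribed size. Define
$$n^*(k,q,\delta)=\frac1{\delta^2}+\Big(\frac k\delta\Big)^{2/3}+k\min\Big\{\sqrt q,\ \ q+\frac1{\sqrt\delta\,\log k},\ \ \frac1{\delta\log k}\Big\}.\tag{3.2}$$

**Theorem 2.** *There are constants $c,C,\delta_0>0$, depending only on $\epsilon$, such that the following hold for all $k\ge2$, $q\in[0,1/2]$ and $\delta\in(0,\delta_0]$.*

*(a) If $n\ge Cn^*(k,q,\delta)$, an outcome-blind procedure attains $(q,\delta)$ on $\mathcal P(k,\epsilon)$.*

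*(b) If $n\le cn^*(k,q,\delta)$, no procedure attains $(q,\delta)$ on $\mathcal P(k,\epsilon)$, even for binary outcomes.*

*(c) Suppose $n\le c\{\delta^{-2}+(k/\delta)^{2/3}\}$. Consider the hypotheses that $\theta\equiv\delta$ and that $\theta\equiv-\delta$ on the support of the target population. No test distinguishes them with both error probabilities at most $0.05$ uniformly over $\mathcal P(k,\epsilon)$.*

The three entries of the minimum in (3.2) correspond to three procedures. The first is three-way matching. The second retains target units that share a stratum with a source unit from either arm. The third retains everyone. The last two use a polynomial correction for the missing arms.

Part (c) shows that the first two terms of (3.2) are not a consequence of using a sample estimand. They bound the sample size needed for any average of $\theta$ over the target population, including the population ATE on a data-chosen set.

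**Corollary 1.** *Fix $\epsilon$ and $\delta\in(0,\delta_0]$. Uniformly in $k\ge2$ and $q\in[0,1]$, the sample size necessary and sufficient to attain $(q,\delta)$ on $\mathcal P(k,\epsilon)$ is of order*
$$k^{2/3}+k\min(\sqrt q,\,1/\log k).$$

Thus, in the worst case, discarding 99% of the target sample saves only a constant factor in sample size. A larger saving requires a share of smaller order than $(\log k)^{-2}$. For $q\le(\log k)^{-2}$ the minimum in (3.2) equals $\sqrt q$, so three-way matching is optimal up to constants for every $\delta\le\delta_0$.

### 3.3 Continuous covariates

Let $\mathcal X=[0,1]^d$ and $\beta\in(0,1]$. Let $\mathcal H(\beta,d,\epsilon)$ be the class of laws satisfying Assumptions 1 and 2 with
$$|\mu_a(x)-\mu_a(x')|\le\|x-x'\|_\infty^\beta,\qquad a=0,1.$$
No smoothness is imposed on $\rho$, $\pi$ or the covariate distribution. Put
$$r_n(q)=n^{-1/2}+n^{-3\beta/(2\beta+2d)}+(\sqrt q/n)^{\beta/d}.$$

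**Theorem 3.** *There are constants $c,C,n_0>0$, depending only on $(\beta,d,\epsilon)$, such that the following hold on $\mathcal H(\beta,d,\epsilon)$ for all $n\ge n_0$ and $q\in[0,1/2]$.*

*(a) Three-way matching within the cubes of a suitable grid attains $(q,Cr_n(q))$.*

*(b) No procedure attains $(q,cr_n(q'))$, where $q'=\min\{q,(\log n)^{-2}\}$.*

The bounds agree up to constants for $q\le(\log n)^{-2}$, which includes unrestricted selection ($q=0$). For larger $q$ they differ by at most a factor of order $(\log n)^{\beta/d}$.

## 4. Examples

### 4.1 A design in which the two scores disagree

Take $\pi=1/2$ and two regions. Region 1 has target probability $30/71$ and source probability $30/71$, each spread equally over $\lceil n^\gamma\rceil$ strata, where $\gamma>1$. Region 2 is a single stratum with target probability $10/71$ and source probability $1/71$.

The score $\kappa$ equals $4$ in Region 1 and $40$ in Region 2. The variance bound is about $9.5$ for Region 1 and about $23.1$ for the whole space. The subset minimizing $V$ is therefore Region 1.

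The corrected score reverses this ranking. In Region 1, $\kappa_n\asymp n^{2\gamma-2}$ and $H_B(\delta)\asymp\delta^2n^{3-2\gamma}$. By Theorem 1, the best accuracy on $\mathcal N$ for weights within this region is of order $\min(1,n^{\gamma-3/2})$. It does not tend to zero when $\gamma\ge3/2$. In the discarded Region 2, $\kappa_n\to40$ and the accuracy is of order $n^{-1/2}$.

### 4.2 Ten covariates with Lipschitz regressions

Take $d=10$ and $\beta=1$ in Theorem 3. Retaining a fixed share $q\in(0,1/2]$ gives accuracy $n^{-1/10}$, up to a logarithmic factor. Unrestricted selection improves this to $n^{-3/22}$ and no further. A subset with that order of accuracy can be guaranteed to contain order $n^{3/11}$ target units, but not more.

## 5. Discussion

Within the models studied here, the results identify how far subpopulation selection can go. When all strata are well populated, the generalizability score agrees with the corrected score up to a constant factor. When they are sparse, absolute counts matter as well as ratios. The upper bounds all use outcome-blind selection, so looking at the outcomes gains at most a constant factor wherever our bounds match. This supports the recommendation of Chen et al. (2021) to choose the subset at the design stage.

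The lower bounds depend on the absence of structure in $\rho$ and $\pi$. They do not apply when these functions are known or follow correct low-dimensional models. Our constants are not sharp. The upper bounds and the terms involving $q$ concern the sample estimand. For continuous covariates, we have not treated $\beta>1$ or closed the logarithmic gap in Theorem 3.

## 6. Supplementary Materials

Constants $c,C$ may change from line to line. They are absolute unless stated otherwise. We write $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is jointly convex, is subadditive over products, and bounds the squared total variation distance. The Poisson mass function with mean $\lambda$ is $\operatorname{Po}(\cdot\,;\lambda)$.

### S.1 Reduction to Poisson sampling

A *Poisson design* assigns an intensity to each of the $3k$ cells and specifies the means $\mu_a(x)$. It generates independent Poisson counts and Bernoulli outcomes. Normalizing the intensities gives a law $P$. This law satisfies Assumption 1 if the potential outcomes are drawn independently of $(S,A)$ given $X$.

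Suppose the total intensity is at least $120n$. By Chebyshev's inequality, fewer than $n$ units appear with probability at most $0.01$. Otherwise, $n$ units drawn without replacement form an independent sample from $P$.

A procedure with success probability $0.95$ under $P$ therefore gives one with success probability at least $0.94$ in the Poisson design. Its weights are still carried by observed target units. In the lower bounds we condition on all auxiliary randomization.

### S.2 Proof of Theorem 1

Put $b_x=s_{1x}s_{0x}/(1+s_x)$, so that
$$H_B(\delta)=\sum_{x\in B}\min\Big\{t_x,\ \delta^2b_x\frac{t_x}{1+t_x}\Big\}.\tag{S.1}$$
Multiplying the expected counts by factors from a fixed compact subinterval of $(0,\infty)$ changes (S.1) by a bounded factor.

**Part (a).** We use the following fact. If $Z,Z'$ are independent Poisson variables with positive means $u,v$, then
$$\min(Z,Z')\text{ stochastically dominates a }\operatorname{Bin}(r,p)\text{ variable with }rp\ge\tfrac18\min(u,v,uv).\tag{S.2}$$
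To prove it, suppose $u\le v$. Split each variable into $r=\lceil u\rceil$ independent Poisson pieces with equal means, and count the indices at which both pieces are positive. Since $1-e^{-z}\ge\min(1,z)/2$, we have $rp\ge(u/4)\min(1,v/r)$. If $u\ge1$ then $v/r\ge1/2$, and if $u<1$ then $r=1$. This gives (S.2).

Let $R_x=N_{1x}N_{0x}/(N_{1x}+N_{0x})$, with $0/0=0$, and let $J=\sum_{x\in B}\mathbf 1(T_x\ge1)R_x$. Give each complete stratum in $B$ the weight $R_x/J$, divided equally among its target units. Let $\hat\theta$ be the corresponding weighted mean of $\bar Y_{1x}-\bar Y_{0x}$. Given the counts, $\hat\theta$ is unbiased for $\tilde\theta_w$ with variance at most $1/(4J)$. On $\{J>25/\delta^2\}$ the conditional failure probability is thus at most $0.01$.

The statistic $J$ does not decrease when units are added. We may therefore bound it from below using a sample of Poisson size with mean $n/2$. This costs at most $2/n$ in probability, which is small because $n\ge H_B(\delta)$. In that sample all counts are independent.

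We have $R_x\ge\min(N_{1x},N_{0x})/2$ and $b_x\le\min(s_{1x},s_{0x},s_{1x}s_{0x})$. Hence (S.2) gives $\mathbb Ee^{-\delta^2R_x}\le e^{-c\delta^2b_x}$. With $u=t_x/4$ and $v=c\delta^2b_x$,
$$\mathbb Ee^{-\delta^2\mathbf 1(T_x\ge1)R_x}\le1-(1-e^{-u})(1-e^{-v})\le e^{-\min(u,v,uv)/8}.$$
The last step applies (S.2) to the probability that $\min(Z,Z')=0$. Multiplying over $x\in B$ gives $\mathbb Ee^{-\delta^2J}\le e^{-cH_B(\delta)}$. So $\mathbb P(J\le25/\delta^2)\le e^{25-cH_B(\delta)}$, which proves (a).

**Part (b).** Multiply the reference counts by $300$ and keep their names. Set $\Delta=\delta/16$. Strata outside $B$ receive these intensities and means $1/2$. We construct independent priors on the strata in $B$, dropping the subscript $x$.

*Step 1: source data.* For $\tau=\pm1$ we construct a law $Q_\tau$ for the source data $D$ of the stratum, such that
$$\theta(x)=\tau\Delta,\qquad d_H^2(Q_+,Q_-)\le C\delta^2b.\tag{S.3}$$
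Assume $s_1\le s_0$. In the opposite case, exchange the arms and reverse the sign of $\tau$.

If $s_0\ge1$, use intensities $s_1,s_0$ and means $\mu_1=1/2+\tau\Delta$, $\mu_0=1/2$. Then $d_H^2\le Cs_1\Delta^2$ and $s_1\le3b$, so (S.3) holds.

If $s_0<1$, draw a latent sign $\xi$ with probability proportional to $\exp\{s_1(1+\xi/3)\}$. Use treated intensity $s_1(1+\xi/3)$, control intensity $s_0$, and
$$\mu_1=\tfrac12+\tau\Delta(1-3\xi),\qquad\mu_0=\tfrac12-3\tau\Delta\xi.$$
The prior weight of $\xi$ cancels the exponential factor in the Poisson likelihood. Code the outcomes as $\pm1$. The probability of treated outcomes $y_1,\dots,y_{N_1}$ and control outcomes $y'_1,\dots,y'_{N_0}$ is then a factor free of $\tau$ times
$$\sum_{\xi=\pm1}(1+\xi/3)^{N_1}\prod_i\{1+2\tau\Delta(1-3\xi)y_i\}\prod_i(1-6\tau\Delta\xi y_i').$$
If $N_1=0$, the substitution $\xi\mapsto-\xi$ shows that this is free of $\tau$. It is also free of $\tau$ if $(N_1,N_0)=(1,0)$, because $\sum_\xi(1+\xi/3)(1-3\xi)=0$.

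For all remaining counts, $N_1+N_0\le2N_1(N_1+N_0-1)$. All means lie in $[1/4,3/4]$. Given $\xi$ and the counts, the squared Hellinger distance between the two outcome laws is therefore at most $C\Delta^2(N_1+N_0)$. Applying the convexity of $(u,v)\mapsto(\sqrt u-\sqrt v)^2$ on these remaining counts gives
$$d_H^2(Q_+,Q_-)\le C\Delta^2\,\mathbb E\{N_1(N_1+N_0-1)\}\le C\Delta^2s_1s_0.$$
Since $s_1s_0\le3b$, this proves (S.3).

*Step 2: target data.* Let $\omega=\pm1$ index the two priors. Under $\omega$, draw $\tau$ with probability proportional to $\exp\{t(1+\omega\tau/3)\}$. Use target intensity $t(1+\omega\tau/3)$ and source law $Q_\tau$. The joint mass function of $(\tau,T,D)$ is proportional to
$$\frac{t^T}{T!}(1+\omega\tau/3)^TQ_\tau(D),\tag{S.4}$$
with a normalizing constant free of $\omega$.

The law of $T$ is thus the same under both priors. Given $T=0$, so is the law of $D$. Given $T\ge1$, the two laws of $D$ are mixtures of $Q_+$ and $Q_-$ with exchanged weights. Let $P_\omega$ be the law of the data from all strata. By convexity, (S.3) and (S.1),
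$$d_H^2(P_+,P_-)\le\sum_{x\in B}\mathbb P(T_x\ge1)\,d_H^2(Q_{+,x},Q_{-,x})\le C\sum_{x\in B}\min(1,t_x)\min(1,\delta^2b_x)\le CH_B(\delta).\tag{S.5}$$

Let $G$ be the event that $L_x=Q_{+,x}(D_x)/Q_{-,x}(D_x)$ lies in $[3/4,4/3]$ for every $x\in B$ with $T_x\ge1$. When the ratio is outside this interval, $\max(Q_+,Q_-)\le C(\sqrt{Q_+}-\sqrt{Q_-})^2$. The sum in (S.5) therefore also gives $P_\omega(G^c)\le CH_B(\delta)$.

*Step 3: every selected estimand is separated.* By (S.4), the posterior odds of $\tau_x=1$ under $\omega$ are $2^{\omega T_x}L_x$. On $G$, the posterior mean of $\omega\tau_x$ is thus at least $1/5$ in every stratum of $B$ that has a target unit.

Whatever weights are chosen, $W=\omega\tilde\theta_w/\Delta$ is at most one and has posterior mean at least $1/5$. Markov's inequality applied to $1-W$ shows that $W>1/25$ with posterior probability at least $1/6$.

For each data set, $\omega\hat\theta\le0$ for at least one value of $\omega$. On $G$ and under that value, the error exceeds $\Delta/25=\delta/400$ with posterior probability at least $1/6$. The failure probability averaged over $\omega$ is therefore at least
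$$\frac1{12}\sum_{G}\min(P_+,P_-)\ge\frac1{12}\{1-d_H(P_+,P_-)-P_+(G^c)\}.$$
This exceeds $0.08$ when $H_B(\delta)$ is small enough.

Every intensity is within a factor in $[2/3,4/3]$ of its rescaled reference value. So the normalized laws lie in $\mathcal N$ and the total intensity is at least $200n$. Section S.1 completes the proof. ∎

We record a consequence for later use. The *balanced* reference $t_x=s_{1x}=s_{0x}=n/(3k)$ has
$$H_{\mathcal X}(\delta)\le\delta^2\min(n,n^3/k^2).\tag{S.6}$$
The laws constructed from it have $\pi\in[1/3,2/3]$, $\rho\ge1/2$ and $\mathbb P(S=0)\ge1/5$. They therefore lie in $\mathcal P(k,\epsilon)$. Their means are within $\delta/4$ of $1/2$.

### S.3 Proof of Theorem 2(a)

Constants in this section may depend on $\epsilon$. "With high probability" means with probability at least $0.995$. The hypothesis makes $n$ as large as we wish.

Condition on the population indicators. With high probability, $n_{\mathcal S},n_{\mathcal T}\ge\epsilon n/2$. From the source sample take disjoint *main* and *pilot* subsamples, whose sizes are independent Poisson variables with mean $n_{\mathcal S}/4$. The source sample is large enough for this with high probability, so we analyze the procedure as if it were unlimited.

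In this section, $N_{ax}$ and $\bar Y_{ax}$ refer to the main subsample, and $\lambda_{ax}=\mathbb EN_{ax}$. Put $z_x=n\,\mathbb P(X=x\mid S=0)$, and ignore strata with $z_x=0$. Assumption 2 gives
$$\lambda_{ax}\ge cz_x,\qquad\lambda_{1x}+\lambda_{0x}\le\lambda_{ax}/\epsilon.$$
Also $\sum_xz_x=n$ and $\mathbb ET_x^2\le z_x+z_x^2$. For a Poisson variable $N$ with mean $\lambda$, we use the identity $\mathbb E(N+1)^{-1}=(1-e^{-\lambda})/\lambda$.

*Three-way matching.* Let $I_x=\mathbf 1(N_{1x}N_{0x}\ge1)$ and $\phi_x=\mathbb EI_x$. Put $M=\sum T_xI_x$ and $W=\sum z_x\phi_x$. We have $\phi_x\ge c\min(1,z_x)^2$ and $1-\phi_x\le2e^{-cz_x}$. The strata with $z_x\ge n/(2k)$ carry at least half of $\sum z_x$. Consequently
$$W\ge c\min(n,n^3/k^2)\qquad\text{and}\qquad W\ge n-Ck.\tag{S.7}$$
Moreover,
$$\mathbb EM=\frac{n_{\mathcal T}}nW,\qquad\operatorname{Var}M\le\mathbb EM+\sum_xz_x^2\phi_x(1-\phi_x)\le CW.\tag{S.8}$$
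When $W$ is large, $M/n_{\mathcal T}\ge3W/(4n)$ with high probability.

Use the estimator (2.1). Given the counts, $M(\hat\theta-\tilde\theta_w)$ is centered, with variance at most $\sum T_x^2I_x(N_{1x}^{-1}+N_{0x}^{-1})$. Since $\mathbb E(I_x/N_{ax})\le\phi_x\min(1,2/\lambda_{ax})$, this variance has mean at most $CW$. With high probability the error is therefore at most $CW^{-1/2}$. By (S.7), this is at most $\delta$ once $n\ge C\{\delta^{-2}+(k/\delta)^{2/3}\}$.

By the second bound in (S.7), there is a constant $C_1$ such that the retained share is at least $1/2$ when $n\ge C_1k$. When $n<C_1k$, the first bound gives a share of at least $cn^2/k^2$. Thus matching attains $(q,\delta)$ whenever
$$n\ge C\{\delta^{-2}+(k/\delta)^{2/3}+k\sqrt q\}.\tag{S.9}$$
It also proves (a) whenever $n\ge C_1k$.

*Polynomial correction.* Let $K=\lceil(\log n)/40\rceil$, and let $G_K$ be the Chebyshev polynomial of the first kind of degree $K$. Define the polynomials
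$$f(\lambda)=\frac4{K\lambda}\Big\{1-G_K\Big(1-\frac\lambda{4K}\Big)\Big\},\qquad f(\lambda)^2=\sum_{i\ge0}c_i\lambda^i.$$
Since $G_K'(1)=K^2$, we have $f(0)=1$.

On $[-1,1]$ we have $|G_K|\le1$ and $|G_K'|\le K^2$. So $|f(\lambda)|\le\min\{1,8/(K\lambda)\}$ for $0<\lambda\le8K$. For $\lambda>8K$ we have $|G_K(1-\lambda/(4K))|\le\{\lambda/(2K)\}^K\le e^{\lambda/2}$. Together these give
$$e^{-\lambda}f(\lambda)^2\le\min\{1,8/(K\lambda)\}^2\qquad(\lambda>0).\tag{S.10}$$

The coefficients of $z\mapsto G_K(1-2z)$ alternate in sign, so their absolute values sum to $G_K(3)\le6^K$. Substituting $z=\lambda/(8K)$ gives $|c_i|\le36^K(8K)^{-i}$, and $c_i=0$ for $i\ge2K$.

Let $g(i)=1-i!\,c_i$. Then $g(0)=0$, $|g|\le1+36^K$, and $g(i)=1$ for $i\ge2K$. Set $\hat\mu_a(x)=g(N_{ax})\bar Y_{ax}$, which is zero when $N_{ax}=0$. Its bias is
$$\mathbb E\hat\mu_a(x)-\mu_a(x)=-\mu_a(x)e^{-\lambda_{ax}}f(\lambda_{ax})^2.$$
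Using $\mathbb P(N<2K)\le2K\,\mathbb E(N+1)^{-1}$, we also have
$$\mathbb E\{\hat\mu_a(x)-\mu_a(x)\}^2\le CK36^{2K}\,\mathbb E(N_{ax}+1)^{-1}\le Cn^{1/4}\min(1,1/\lambda_{ax}).$$

Consider two selection rules, indexed by $j$. For $j=1$, set $I_x=1$. For $j=2$, let $I_x$ indicate that stratum $x$ occurs in the pilot subsample. Retain the $M=\sum T_xI_x$ target units with $I_x=1$, and let $\hat\theta$ be the average of $\hat\mu_1-\hat\mu_0$ over them.

In both cases $\mathbb E(T_xI_x)\le C\lambda_{ax}^j$. Condition on the target and pilot samples. By (S.10), the absolute conditional bias of $M(\hat\theta-\tilde\theta_w)$ has mean at most $Ck/K^j$. Its conditional variance has mean at most $Cn^{5/4}$. So, with high probability,
$$|\hat\theta-\tilde\theta_w|\le C(kK^{-j}+n^{5/8})/M.\tag{S.11}$$

It remains to treat the case in which $n<C_1k$ and the minimum in (3.2) is its second or third entry. Then $k/\log k\le n<C_1k$, so $K\asymp\log k$.

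For $j=1$ we have $M=n_{\mathcal T}\ge cn$. For $j=2$ we have $\mathbb EI_x\ge c\min(1,z_x)$ and $1-\mathbb EI_x\le e^{-cz_x}$. The argument for (S.7) and (S.8) then gives $M\ge cn^2/k$ with high probability. The retained share is thus at least $q$ when $n\ge Ckq$.

Since $k>n/C_1$, we have $n^{5/8}\le CkK^{-j}$. In both cases (S.11) is therefore at most $C\{k/(n\log k)\}^j$. This is at most $\delta$ when $n\ge Ck/(\delta^{1/j}\log k)$. Taking $j=2$ for the second entry and $j=1$ for the third proves (a). ∎

### S.4 A lower bound for large subsets

**Lemma 1.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $k\ge2$, $q\le1$, $j\in\{1,2\}$, $\Delta\in(0,1/4]$ and $\eta=\min\{1,k/(n\log k)\}^j$. Suppose that*
$$q\ge C_*(n/k)^j\qquad\text{and}\qquad qn\eta^2\ge C_*.$$
*Then no procedure attains $(q,c_*\Delta\eta)$ on the laws in $\mathcal P(k,\epsilon)$ that have binary outcomes and means in $\{1/2-\Delta,1/2+\Delta\}$.*

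*Proof.* Put
$$\nu=300n/k,\qquad K=\lceil2\log_2k\rceil,\qquad\lambda=c_1\min(\nu,1/K),$$
where $c_1$ is a small absolute constant. If $C_*$ is large, then $\nu\le1$ and both $n$ and $k$ are large.

*Step 1: interpolation weights.* Let $\mathcal U=\{1^2,2^2,\dots,K^2\}\cup\{2,3,5,6\}$, and put
$$\ell(u)=\prod_{v\in\mathcal U\setminus\{u\}}\frac v{v-u}.$$
These are the Lagrange weights for evaluation at zero, so
$$\sum_u\ell(u)u^r=\mathbf 1(r=0),\qquad0\le r\le K.\tag{S.12}$$

For $u=i^2$, the factors from the other squares have a product of absolute value
$$\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le2.$$
The four remaining factors contribute at most $Ci^{-8}$. For $u\in\{2,3,5,6\}$, $|\ell(u)|$ is bounded uniformly in $K$, because $\prod_ii^2/|i^2-u|$ converges. Hence
$$1\le\Lambda:=\sum_u|\ell(u)|\le\sum_u|\ell(u)|u^3\le C.\tag{S.13}$$
The four extra nodes provide this third-moment bound, which keeps well-populated strata rare.

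*Step 2: the priors.* Fix $\omega=\pm1$. Each stratum has signs $\tau_1,\tau_0$ and means
$$\mu_1=\tfrac12+\Delta\tau_1,\qquad\mu_0=\tfrac12-\Delta\tau_0,$$
so that $\theta(x)=\Delta(\tau_1+\tau_0)$. Independently across strata, choose one of the following two types with equal probability.

- *Plain.* All three intensities equal $\nu$. The signs $\tau_1,\tau_0$ are independent and uniform.
- *Hard.* Draw $U$ with mass function $|\ell|/\Lambda$, and independent uniform signs $\xi_1,\xi_0$. The target intensity is $\lambda$, and arm $a$ has intensity $\alpha_a=\lambda U(1+\xi_a/2)$. Given these variables, the $\tau_a$ are independent with means $\omega g_a$, where
$$g_a=\frac{\operatorname{sign}\ell(U)}{50}\Big(1+\frac{\xi_{1-a}}U\Big).$$

Every stratum has $\pi\in[1/4,3/4]$ and $\rho\ge1/2$. With probability at least $0.99$, at least $k/4$ strata are plain and the hard strata have total intensity at most $k\nu/4$. The second statement follows from (S.13) and Markov's inequality when $c_1$ is small. On this event the total intensity exceeds $120n$, and the normalized law has $\mathbb P(S=0)\ge1/4$.

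Suppose a procedure as in the lemma exists, and put $m=qn/8$. Call it *successful* if it retains at least $m$ target units and has error at most $c_*\Delta\eta$. When $\mathbb P(S=0)\ge1/4$, we have $n_{\mathcal T}\ge n/8$ with probability at least $0.99$. By Section S.1, the procedure is successful with probability at least $0.9$ under each prior.

In each stratum, we give the procedure the counts $(T,N_1,N_0)$ and also $\tau_a$ for every arm with $N_a\ge1$. The actual outcomes can be simulated from this information. From now on, "the data" means this enlarged observation.

*Step 3: moment matching.* For $i_1+i_0=r$ and a uniform sign $\xi$,
$$\mathbb E(g_1\alpha_1^{i_1}\alpha_0^{i_0})=\frac{\lambda^r\,\mathbb E(1+\xi/2)^{i_1}}{50\Lambda}\Big[\mathbb E(1+\xi/2)^{i_0}\sum_u\ell(u)u^r+\mathbb E\{\xi(1+\xi/2)^{i_0}\}\sum_u\ell(u)u^{r-1}\Big].$$
Let $r\le K$. By (S.12), the first term vanishes unless $r=0$. The second vanishes when $i_0=0$, and otherwise vanishes unless $r=1$. So every polynomial $p$ of total degree at most $K$ satisfies
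$$\mathbb E\{g_1p(\alpha_1,\alpha_0)\}=\frac1{50\Lambda}\Big\{p(0,0)+\frac\lambda2\frac{\partial p}{\partial\alpha_0}(0,0)\Big\}.\tag{S.14}$$

Define
$$\gamma_a(i_1,i_0)=\mathbb E\{g_a\operatorname{Po}(i_1;\alpha_1)\operatorname{Po}(i_0;\alpha_0)\}.$$
Let $\gamma_1^*$ be zero except for
$$\gamma_1^*(0,0)=\frac{1-\lambda/2}{50\Lambda},\qquad\gamma_1^*(0,1)=\frac\lambda{100\Lambda},$$
and let $\gamma_0^*(i_1,i_0)=\gamma_1^*(i_0,i_1)$.

Apply (S.14), and its counterpart for $g_0$, to the Taylor polynomial of degree $K$ of each product of Poisson mass functions. The result is $\gamma_a^*$. Summed over $(i_1,i_0)$, the absolute values of the Taylor coefficients are the coefficients of $e^{2(\alpha_1+\alpha_0)}$. Since $\alpha_1+\alpha_0\le3\lambda K^2$, taking $c_1\le1/(12e)$ gives
$$\sum_{i_1,i_0}|\gamma_a-\gamma_a^*|\le\sum_{r>K}\frac{(6\lambda K^2)^r}{r!}\le\sum_{r>K}(6e\lambda K)^r\le2^{-K}.\tag{S.15}$$

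In one stratum, the joint mass function of $(T,N_1,N_0,\tau_1,\tau_0)$ is
$$F+\frac\omega8\operatorname{Po}(T;\lambda)\{\tau_1\gamma_1(N_1,N_0)+\tau_0\gamma_0(N_1,N_0)\},$$
where $F$ is the average of the two laws. Let $P_\omega^*$ be the same expression with $\gamma_a^*$ in place of $\gamma_a$.

We check that $P^*_\omega$ is a probability law. The added term sums to zero over the signs, and it vanishes unless $N_1+N_0\le1$. In that case, put $Z=T+N_1+N_0$. The added term is at most $\lambda^Z/(200\,T!)$ in absolute value. The plain type alone contributes at least $e^{-3}\nu^Z/(8\,T!)$ to $F$, which is larger.

By (S.15), using $P_\omega^*$ in all $k$ strata changes any probability by at most $k2^{-K}\le1/k$. The procedure is therefore successful with probability at least $0.89$ under each of the two new product laws. We work with these laws from now on.

*Step 4: identical data and separated effects.* The coefficient $\gamma_a^*$ is zero whenever $\tau_a$ is revealed. Summing over the unrevealed signs shows that the data have exactly the same law for both values of $\omega$.

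For the data $D$ of one stratum, let $\Gamma(D)$ be the posterior mean of $\tau_1+\tau_0$ under $\omega=1$ minus that under $\omega=-1$. Let $F(D)$ be the probability of $D$. Direct summation gives
$$\Gamma(D)=\frac{\operatorname{Po}(T;\lambda)}{F(D)}\times\begin{cases}2\gamma_1^*(0,0),&N_1+N_0=0,\\ \gamma_1^*(0,1)/2,&N_1+N_0=1,\\0,&N_1+N_0\ge2.\end{cases}$$
In particular, $\Gamma(D)\ge0$ for all $D$.

By (S.13), the $r$th moment of the total intensity of a stratum is at most $C\nu^r$ for $r\le3$. Hence $F(D)\le C\nu^Z$ when $Z\le2$. It follows that
$$\Gamma(D)\ge c(\lambda/\nu)^Z\ge c\eta\qquad\text{whenever }T\ge1\text{ and }Z\le j.\tag{S.16}$$

*Step 5: a large subset cannot avoid these strata.* For $j\in\{1,2\}$ we have $Z^2\mathbf 1(Z>j)\le2Z(Z-1)\cdots(Z-j)$. The factorial moments of the Poisson distribution therefore give
$$\mathbb E\sum_xZ_x^2\mathbf 1(Z_x>j)\le Ck\nu^{j+1}\le Cqn/C_*.$$
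For large $C_*$, the sum is at most $m/2$ with probability at least $0.99$.

Fix data for which this holds, and any subset of $M\ge m$ target units. Let $M_x$ be the number of selected units in stratum $x$. At least half of the selected units lie in strata with $Z_x\le j$, and $\sum_xM_x^2\le2M+M/2$.

By (S.16) and $\Gamma\ge0$, the two posterior means of $\tilde\theta_w$ differ by at least $c_2\Delta\eta$ for an absolute constant $c_2>0$. Given the data and $\omega$, the strata are independent. Each posterior variance is thus at most $4\Delta^2\sum_xM_x^2/M^2\le10\Delta^2/m$.

The estimate $\hat\theta$ is at least $c_2\Delta\eta/2$ away from one of the two posterior means. Set $c_*=c_2/4$. Under the corresponding $\omega$, Chebyshev's inequality bounds the posterior probability of success by $160/(c_2^2\eta^2m)$. This is at most $0.1$ when $C_*$ is large.

The success probability averaged over $\omega$ is therefore at most $0.55+0.01$. This contradicts the lower bound $0.89$ from Step 3. ∎

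### S.5 Proofs of Theorem 2(b), Theorem 2(c) and Corollary 1

**Theorem 2(b).** Take $\delta_0\le1/400$. Apply Theorem 1(b) with $400\delta$ and the balanced reference. By (S.6), there is a constant $c_3>0$ such that accuracy $\delta$ is unattainable if $\delta^2\min(n,n^3/k^2)\le c_3$.

Suppose instead that $\delta^2\min(n,n^3/k^2)>c_3$. Then the first two terms of (3.2) are at most a fixed multiple of $n$. For small enough $c$, the hypothesis $n\le cn^*$ implies
$$\frac nk\le2c\min\Big\{\sqrt q,\ q+\frac1{\sqrt\delta\log k},\ \frac1{\delta\log k}\Big\}.$$
Here and in the rest of this proof, $c$ is the constant in the theorem. There are two cases.

- If $n/k\le4cq$, take $j=1$. Then $q\ge(n/k)/(4c)$ and $\eta\ge\min\{1,\delta/(2c)\}$.
- Otherwise $n/k\le4c/(\sqrt\delta\log k)$, and we take $j=2$. Then $q\ge(n/k)^2/(4c^2)$ and $\eta\ge\min\{1,\delta/(16c^2)\}$.

In both cases, sufficiently small $c$ and $\delta_0$ ensure that $q\ge C_*(n/k)^j$, $\eta\ge\delta$ and $c_*\eta/4\ge\delta$. They also ensure that
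$$qn\eta^2\ge\frac{n^3\delta^2}{4c^2k^2}\ge\frac{c_3}{4c^2}\ge C_*.$$
Lemma 1 with $\Delta=1/4$ completes the proof. ∎

**Theorem 2(c).** If $k$ is below a fixed constant, the hypothesis makes $n\delta^2$ small. It then suffices to compare the two balanced laws with binary outcomes, $\mu_0\equiv1/2$ and $\mu_1\equiv1/2\pm\delta$. Their $n$-fold products have squared Hellinger distance at most $Cn\delta^2$.

For larger $k$, repeat Steps 1 and 2 of the proof of Theorem 1(b) with the balanced reference and $\Delta=\delta$. In Step 2, replace $1+\omega\tau/3$ by $1+\omega\tau$ throughout. A stratum now has positive target intensity only if $\tau=\omega$. So $\theta\equiv\omega\delta$ on the support of the target population.

Each stratum has $\tau=\omega$ with probability at least $1/2$. With probability at least $0.99$, at least $k/4$ strata do. On this event $\mathbb P(S=0)\ge3/19$, $\rho\ge2/5$ and $\pi\in[1/3,2/3]$, so the law lies in $\mathcal P(k,\epsilon)$. The total intensity exceeds $120n$.

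The derivation of (S.5) is unchanged. It gives $d_H^2(P_+,P_-)\le C\delta^2\min(n,n^3/k^2)$, which is at most $0.01$ for small $c$. The two error probabilities of any test between $P_+$ and $P_-$ then sum to at least $0.9$. By Section S.1, a test as in (c) would make each of them at most $0.07$. ∎

**Corollary 1.** For fixed $\delta$, (3.2) is of order $k^{2/3}+k\min(\sqrt q,1/\log k)$. This settles $q\le1/2$.

For $q>1/2$, the lower bound follows from the case $q=1/2$. For the upper bound, the rule $j=1$ in Section S.3 retains the whole target sample. By (S.11), its error is at most $C\{k/(n\log n)+n^{-3/8}\}$. This is at most $\delta$ when $n$ is a sufficiently large multiple of $k/\log k$. ∎

### S.6 Proof of Theorem 3

Constants here may depend on $(\beta,d,\epsilon)$.

**Part (a).** Let $\delta=C'r_n(q)$ for a large constant $C'$. For large $n$ we have $\delta\le\delta_0$. Divide $[0,1]^d$ into $k=\lceil\delta^{-1/\beta}\rceil^d\le2^d\delta^{-d/\beta}$ equal cubes, and treat the cubes as strata. Assumption 2 is inherited by the cubes. The three terms of $r_n(q)$ ensure that (S.9) holds when $C'$ is large.

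Given the covariates and treatments, the estimator (2.1) has bias at most $2\delta$, because each $\mu_a$ varies by at most $\delta$ within a cube. The bounds on its conditional variance and on the retained share in Section S.3 are unchanged. So it attains $(q,3\delta)$.

**Part (b).** For every $k$, the cube contains $k$ points at mutual distance at least $k^{-1/d}$. A function on these points with values within $k^{-\beta/d}/4$ of $1/2$ satisfies the Hölder condition. It extends to the cube through $x\mapsto\min_i\{\mu(x_i)+\|x-x_i\|_\infty^\beta\}$, truncated to $[0,1]$. Our discrete constructions therefore embed in $\mathcal H(\beta,d,\epsilon)$ whenever their means lie in this range. We treat the three terms of $r_n(q')$ separately.

For the first two terms, use Theorem 1(b) with the balanced reference and (S.6). Taking $k=1$ and $\delta=cn^{-1/2}$ gives the first term. For the second, take $k=\lceil n^{3d/(2\beta+2d)}\rceil$ and $\delta=ck^{-\beta/d}$, so that $\delta^2n^3/k^2\le c^2$.

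For the third term, suppose first that $q'n<16C_*$. Then $(\sqrt{q'}/n)^{\beta/d}\le Cn^{-3\beta/(2d)}$, which is at most a constant times the second term.

Otherwise, take $k=\lceil n\sqrt{C_*/q'}\,\rceil$, where we may assume $C_*\ge1$. Then $k\ge n\log n$, so $k/(n\log k)\ge1/2$. Lemma 1 applies with share $q'$, $j=2$, $\eta\ge1/4$ and $\Delta=k^{-\beta/d}/4$. It rules out accuracy $c(\sqrt{q'}/n)^{\beta/d}$ at share $q'$, and hence at share $q$.

The largest of the three lower bounds is at least a constant times their sum. ∎
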